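\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\NT}[1]{\llbracket #1\rrbracket}
\newcommand{\D}{\mathcal D}
\newcommand{\Ccf}[1]{\mathcal C_{#1}^{\mathrm{cf}}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\RS}{\mathsf{RS}}
\newcommand{\sS}{\mathsf S}
\newcommand{\F}{\mathcal F}
\newcommand{\Term}{\mathcal T}
\newcommand{\sy}[1]{\mathtt{#1}}
\title{Characteristic Data under the Best Finite-Semigroup Typing\\
Have No Computable Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
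\begin{document}
\maketitle

\begin{abstract}
A context-free language can be reconstructed from positive data if the
learner is given a finite-semigroup typing under which the language is
substitutable. We ask how large characteristic samples must be when the
typing is chosen optimally for the target. To a finite presentation of a
group $\Gamma$ and a word $w$, of total length $n$, we attach a
congruential grammar of size $O(n)$ and bounded thickness over $O(n)$
letters. Let $q$ be the least order of a finite quotient of $\Gamma$ in
which $w$ is nontrivial. The language admits a finite typing exactly when
such a quotient exists. Characteristic samples then need at least $q$
words under every such typing, for every reconstruction operator that
handles the corresponding class, and $O(nq)$ words suffice under one
typing. Deleting one production, or allowing an infinite typing, lowers the
data to $O(n)$. Consequently, even for congruential grammars over two
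letters, no computable function of size and thickness bounds the
characteristic data under the best finite typing. A second family admits a
two-element typing but requires an exponentially long example under every
typing that makes it substitutable, finite or infinite.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Clark and Eyraud~\cite{ce} showed that context-free languages can be
identified from positive data, in the sense of Gold~\cite{gold}, when any
two factors with a common context are interchangeable.
Yoshinaka~\cite{yoshinaka} required this only of factors with the same
prefix and suffix of fixed lengths. Kuriyama~\cite{kuriyama} requires it
only of factors with the same image under a morphism $s:\Sigma^+\to\sS$
into a finite semigroup. We then call the typing $s$ \emph{adequate} for the
language, and write $\Ccf{s}$ for the class of context-free languages for
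which $s$ is adequate.

Kuriyama's operator $\Rec_s$ recovers each member of $\Ccf{s}$ from a
finite characteristic sample. If $s$ is determined by a prefix--suffix
window and a finite group, the sample is polynomial in the size and
thickness of the grammar, with a polynomial that depends on
$s$~\cite[Corollary~7.5]{kuriyama}. A two-element semilattice typing can
force exponential samples~\cite[Proposition~6.4]{kuriyama}. The targets in
that lower bound, however, have small samples under the trivial typing, so
their cost comes from a poor choice of typing.

This leaves the question of what a target costs when the typing is chosen
as well as possible. The natural test case is a \emph{congruential}
grammar~\cite{clark}, in which all yields of a nonterminal are
interchangeable. Each nonterminal of such a grammar needs only one type, so
one might expect a good typing to give samples polynomial in size and
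thickness. We show that finiteness of the semigroup can prevent this. Every
adequate finite typing may have to cut a single syntactic class into a very
large number of pieces, and each piece needs its own example.

\paragraph{Relation to earlier work.}
The witness construction and the deletion of one type from a target are
taken from~\cite{kuriyama}. Tell-tale sets are due to
Angluin~\cite{angluin} and locking sequences to Blum and Blum~\cite{blum}.
Kuriyama~\cite{kuriyama2} proves further lower bounds for learners that
know only a bound on the size of the typing. Our learners are given the
typing itself.

Several tools come from the study of finite automata that read bracketed
trees. Kopczy\'nski~\cite{kop} used idempotent padding to hide tree
structure from such automata. Their connection with finite groups appears
in Segoufin and Sirangelo~\cite{ss}. The preprint~\cite{xml} encodes
equations $ab=c$ over finite groups in document type definitions, and shows
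that the size of a finite-state validator has no computable bound. These
results concern the existence and size of a separating automaton. A large
typing does not by itself force a large sample (Remark~\ref{rem:outer}).
The new step here is a group of productions that forces every adequate
finite typing to take many values on one syntactic class, while preserving
the existence of such a typing.

For arbitrary context-free grammars, a noncomputable bound follows easily
from the classical succinctness phenomena of Meyer and Fischer~\cite{mf}.
There the cause is that the target contains very many syntactic classes
(Remark~\ref{rem:mf}). Our targets in Theorem~\ref{thm:main} consist of
one class.

\subsection{Contributions and main results}

Our lower bounds apply to characteristic samples of every set-driven
operator that has such samples for all of $\Ccf{s}$. They also apply to
locking sequences of every Gold learner for $\Ccf{s}$.

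\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=2.4em]
\item \emph{The cost of the best finite typing.}
Given a finite presentation of a group $\Gamma$ and a word $w$, of total
length $n$, we construct a congruential grammar of size $O(n)$ and bounded
thickness over $O(n)$ letters. We determine exactly which finite semigroups
can type its language. Suppose that $w$ is nontrivial in some finite
quotient of $\Gamma$, and let $q$ be the least order of one. Then the least
number of words in a characteristic sample, over all adequate finite
typings, lies between $q$ and $O(nq)$ (Theorem~\ref{thm:main}). It follows
that this number has no computable bound, even for congruential grammars
over two letters that generate a Clark--Eyraud substitutable language once
one production is deleted (Corollary~\ref{cor:noncomputable}).

\item \emph{An exponential cost that no typing avoids.}
There are targets with grammars of size and thickness $O(n)$, all
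substitutable under one two-element typing, that require an example of
length $2^{n+2}-3$ under every adequate typing, finite or infinite
(Proposition~\ref{prop:exp}).

\item \emph{Boundaries of finite typing.}
The obstruction of~\cite[Lemma~9.3]{kuriyama} does not account for all
context-free languages without a finite typing. Moreover, a context-free
language can have a finite typing although no finite quotient of its
syntactic semigroup provides one (Corollary~\ref{cor:boundaries}).
\end{enumerate}

\section{Preliminaries}

The empty word is $\lambda$. For $L\subseteq\Sigma^*$ and $x\in\Sigma^*$,
put $\D_L(x):=\{(u,v):uxv\in L\}$. The syntactic congruence $x\equiv_Ly$
means $\D_L(x)=\D_L(y)$. Two nonempty words \emph{conflict} in $L$ if they
share a context but are not congruent.

\begin{definition}[adequate typing]
A \emph{typing} is a semigroup morphism $s:\Sigma^+\to\sS$, not necessarily
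onto. It is \emph{finite} if $\sS$ is finite, and \emph{adequate} for $L$
if conflicting words have different types.
\end{definition}

Adequacy is called $\sim_s$-substitutability in~\cite{kuriyama}. The class
of languages with an adequate finite typing is $\RS$. A language is
\emph{Clark--Eyraud substitutable} if it has no conflicts, that is, if the
one-element typing $s_0$ is adequate.

Our target grammars have no empty right-hand sides. We write $L_A$ for the
set of terminal words derived from a nonterminal $A$. A \emph{reaching
context} of $A$ is a pair $(u,v)$ of terminal words such that $uAv$ is
derivable from the start symbol. A grammar is \emph{reduced} if every $A$
has a reaching context and $L_A\ne\emptyset$. The size $|G|$ counts the
symbols in the productions, and the \emph{thickness} is
$\tau_G:=\max_A\min\{|z|:z\in L_A\}$. The grammar is \emph{congruential} if
each $L_A$ lies in one class of $\equiv_{L(G)}$.

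\subsection{Learning from positive data}

For a finite set $K$ of words, put $\|K\|:=\sum_{z\in K}(|z|+1)$. A
\emph{set-driven operator} $\mathsf{Op}$ maps finite sets of words to
grammars. A finite $\F\subseteq L$ is a \emph{characteristic sample} of $L$
if $\mathsf{Op}(K)$ generates $L$ for all finite $K$ with
$\F\subseteq K\subseteq L$.

For $K\subseteq\Sigma^+$, the grammar $\Rec_s(K)$ has a nonterminal
$\NT{x}$ for each nonempty factor $x$ of a word of $K$. Its start symbol
rewrites to $\NT{z}$ for each $z\in K$. It has all rules
$\NT{xy}\to\NT{x}\NT{y}$ and $\NT{a}\to a$ with $a\in\Sigma$. It has the
unary rule $\NT{x}\to\NT{y}$ whenever $s(x)=s(y)$ and $x,y$ share a context
in $K$.

Only adequate typings are of use to this operator. Indeed, if $s(x)=s(y)$
and $K$ contains $uxv$, $uyv$ and $u'xv'$, then $\Rec_s(K)$ generates
$u'yv'$. The next lemma is a form of~\cite[Theorem~5.3]{kuriyama}. We
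recall the proof because we also use it for an infinite typing.

\begin{lemma}[finite witnesses]\label{lem:wit}
Let $G$ be reduced, let $s$ be adequate for $L=L(G)$, and let every
$s(L_A)$ be finite. For each $A$ choose a reaching context $(u_A,v_A)$,
empty for the start symbol. For each $\mu\in s(L_A)$ choose
$\omega(A,\mu)\in L_A$ of type $\mu$. Let $\F$ consist of the words
$u_A\omega(A,\mu)v_A$ and $u_A\bar\alpha v_A$, where $A\to\alpha$ is a
production and $\bar\alpha$ arises by replacing each occurrence of a
nonterminal $B$ by some $\omega(B,\nu)$. Then $\F$ is a characteristic
sample of $L$ for $\Rec_s$.
\end{lemma}
\begin{proof}
Let $\F\subseteq K\subseteq L$. By adequacy, unary rules connect congruent
words. Hence every word derived from $\NT{x}$ is congruent to $x$, and
$L(\Rec_s(K))\subseteq L$.

Conversely, we show by induction that $\NT{\omega(A,s(z))}$ derives $z$ for
every $z\in L_A$. Let the derivation of $z$ begin with $A\to\alpha$, and
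let the nonterminals $B_i$ of $\alpha$ yield $z_i$. Form $\bar\alpha$ from
the words $\omega(B_i,s(z_i))$. It has type $s(z)$ and shares the context
$(u_A,v_A)$ with $\omega(A,s(z))$ in $K$, so a unary rule leads to
$\NT{\bar\alpha}$. Split this symbol by binary rules, emit the terminals of
$\alpha$, and apply the induction hypothesis. When $A$ is the start symbol,
$\omega(A,s(z))$ lies in $K$, so $\Rec_s(K)$ generates $z$.
\end{proof}

A \emph{text} for a nonempty language is an infinite sequence listing
exactly its words. A \emph{Gold learner} for $\Ccf{s}$ maps finite
sequences to grammars and, on every text for a nonempty member of
$\Ccf{s}$, converges to a grammar for that member. A \emph{locking
sequence} for $L$ is a nonempty finite sequence over $L$ on which the
learner outputs a grammar for $L$ that no further data from $L$ will
change. Finally, a finite $\F\subseteq L$ is an \emph{$s$-tell-tale} of $L$
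if no $L'\in\Ccf{s}$ satisfies $\F\subseteq L'\subsetneq L$.

\begin{lemma}[one example per type]\label{lem:tell}
Let $L\in\Ccf{s}$ with $\lambda\notin L$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item If an operator has characteristic samples for all of $\Ccf{s}$, each
of its characteristic samples of $L$ is an $s$-tell-tale. So is the set of
words in any locking sequence for $L$ of a Gold learner for $\Ccf{s}$.
\item If $\mu\in s(L)$ and $L\setminus s^{-1}(\mu)$ is context-free, every
$s$-tell-tale of $L$ contains a word of type $\mu$. In particular, for
finite $s$ it has at least $|s(L)|$ words.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), suppose that $\F\subseteq L'\subsetneq L$ with $L'\in\Ccf{s}$. On
the union of $\F$ and a characteristic sample of $L'$, the operator would
have to generate both languages. A locking sequence with content $\F$
extends to a text for $L'$ on which the learner keeps a grammar for $L$.

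For (ii), exchanging factors of equal type preserves the type of the whole
word. Hence $s$ is adequate for $L\setminus s^{-1}(\mu)$, and no tell-tale
is contained in this language. For finite $s$, the set $s^{-1}(\mu)$ is
regular, so the difference is context-free.
\end{proof}

\subsection{Finite semigroups and finite quotients}

A group \emph{divides} $\sS$ if it is a homomorphic image of a subsemigroup
of $\sS$. Two elements of $\sS$ are \emph{$\mathcal J$-equivalent} if each
is a factor of the other. We use three standard facts about finite
semigroups~\cite{pin}.
\begin{enumerate}[label=\textup{(S\arabic*)},nosep,leftmargin=3em]
\item If $e,e'$ are $\mathcal J$-equivalent idempotents, there are
$b\in e\sS e'$ and $b'\in e'\sS e$ with $bb'=e$ and $b'b=e'$.
\item For an idempotent $e$, the elements of $e\sS e$ that are
$\mathcal J$-equivalent to $e$ form the group of units of the monoid
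$e\sS e$.
\item In a finite monoid, every factor of a unit is a unit.
\end{enumerate}

Let $\Gamma=\langle g_1,\dots,g_k\mid R\rangle$ be a finitely presented
group and $w$ a word in the $g_i^{\pm1}$. A quotient of $\Gamma$
\emph{detects} $w$ if the image of $w$ in it is nontrivial. The
\emph{depth} of $w$ is the least order of a finite quotient that detects
it, or $\infty$ if there is none (cf.~\cite{bourabee}). The following
theorem is used only in Corollary~\ref{cor:noncomputable}.

\begin{theorem}[{Slobodskoi~\cite{slob}; see \cite[Theorem~2.1]{bw}}]
\label{thm:slob}
There is a finitely presented group for which no algorithm decides whether
a given word has finite depth.
\end{theorem}

\section{The Target Family}

\subsection{Bracket grammars}

A \emph{symbol} $\sy f$ of arity $j\ge0$ contributes letters
$\sy f_0,\dots,\sy f_j$ to the alphabet. Different symbols contribute
different letters. Put
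\[
\sy f(\alpha_1,\dots,\alpha_j):=\sy f_0\,\alpha_1\,\sy f_1\cdots\alpha_j\,\sy f_j .
\]
A nullary symbol is identified with its single letter. The set $\Term$ of
\emph{terms} is the least set of words closed under these operations. Terms
are uniquely readable, and no term is a proper prefix of another.
Consequently, a term that occurs as a factor of a term occurs as a subterm.

In a \emph{bracket grammar}, every production has the form
$A\to\sy f(B_1,\dots,B_j)$ with nonterminals $B_i$. The grammar is
\emph{invertible} if different productions have different right-hand sides.
It is \emph{top-down deterministic} if it has at most one production for
each pair $(A,\sy f)$. Invertibility is McNaughton's backward
determinism~\cite{mcn}.

\begin{lemma}\label{lem:inv}
In an invertible bracket grammar the sets $L_A$ are pairwise disjoint, and
the grammar is congruential.
\end{lemma}
\begin{proof}
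By induction, the arguments of a term determine the nonterminals deriving
them. Together with the root symbol they determine the production, which
proves disjointness. If $t\in L_A$ and $utv\in L(G)$, then $t$ is a subterm
of $utv$. It is therefore the yield of a node of the derivation tree, and
that node is labelled $A$. Any other word of $L_A$ may replace it.
\end{proof}

\begin{lemma}[overlay]\label{lem:overlay}
Let $uxv$ and $uyv$ be distinct terms. Then
\[
x=z_0t_1z_1\cdots t_jz_j,\qquad y=z_0t'_1z_1\cdots t'_jz_j
\]
with $j\ge1$, where $t_i,t_i'$ are terms with different root symbols. If
$uxv$ and $uyv$ are derived from the same nonterminal of a top-down
deterministic bracket grammar, then $t_i$ and $t_i'$ are derived from a
common nonterminal, for each $i$.
\end{lemma}
\begin{proof}
Compare the two terms from the root. If the root symbols differ, record the
pair. If they agree, keep the letters of that symbol and compare
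corresponding arguments. This factorizes the two whole terms in the stated
form, with $j\ge1$ since they differ. Under top-down determinism, equal
root symbols force equal productions, so all compared pairs are derived
from common nonterminals.

The terms $t_1,t_1'$ begin with different letters, so the common prefix $u$
ends before them. Likewise, $t_j,t_j'$ end with different letters, so $v$
begins after them. Remove $u$ and $v$.
\end{proof}

By the two lemmas, a bracket grammar that is both invertible and top-down
deterministic generates a Clark--Eyraud substitutable language.

\subsection{The grammar of a group presentation}

Fix $\Gamma=\langle g_1,\dots,g_k\mid R\rangle$ with $k\ge1$, and a word
$w$. Put $n:=k+|w|+\sum_{z\in R}(|z|+1)$.

\begin{lemma}[triangular form]\label{lem:tri}
One can compute a system of $O(n)$ equations $A=BC$ in $O(n)$ variables,
among them distinct variables $X_1,\dots,X_k$, $I_1,\dots,I_k$, $I$ and
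$Y$, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item Each equation has three distinct variables, and none contains both
$I$ and $Y$.
\item In any group, values of the named variables extend to a solution if
and only if the $X_i$ satisfy the relators $R$, $I=I_1=\dots=I_k=1$, and
$Y=w(X_1,\dots,X_k)$.
\end{enumerate}
\end{lemma}
The routine proof is in Appendix~\ref{app:tri}.

The \emph{inner} nonterminals of our grammar $G$ are these variables and a
new symbol $O$. The \emph{outer} nonterminals are $U,U_1,\dots,U_k$, and
the start symbol is $Z$. Superscripts distinguish symbols. The productions
are
\[
\begin{array}{lll}
\textup{(P)}&A\to\sy p(O,A,O)&\text{for }A\ne Z,\\[1mm]
\textup{(A)}&A\to\sy a^A,\qquad O\to\sy c^A(A)&\text{for inner }A,\\[1mm]
\textup{(E)}&A\to\sy m^\rho(B,C),\quad B\to\sy m^\rho(B,O),
  &\text{for each equation}\\
&C\to\sy m^\rho(O,C),\quad O\to\sy m^\rho(O,O)&\rho:\ A=BC,\\[1mm]
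\textup{(O)}&O\to\sy g(O,O)\mid\sy n(O,O),\\[1mm]
\textup{(U)}&U\to\sy c^O(I)\mid\sy g(O,U)\mid\sy n(O,U)\mid\sy c^{X_i}(U_i),\\
&U_i\to\sy g(X_i,U)\mid\sy n(I_i,U)&\text{for }1\le i\le k,\\[1mm]
\textup{(Z)}&Z\to\sy c^O(U)\mid\sy r(I)\mid\sy r(Y).
\end{array}
\]
Put $L:=L(G)$. The following properties are read off the list.
\begin{itemize}[nosep]
\item $G$ is an invertible bracket grammar of size $O(n)$. It becomes
top-down deterministic when either production with symbol $\sy r$ is
deleted.
\item $G$ is reduced, has thickness at most $7$, and has reaching contexts
of bounded length for all nonterminals. This remains true after either
deletion.
\item Productions of inner nonterminals contain only inner nonterminals.
Every symbol other than $\sy r$ occurs in such a production.
\end{itemize}

The two $\sy r$-productions create a conflict between $L_I$ and $L_Y$. The
padding~(P) and the equations~(E) will force a finite typing that resolves
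this conflict to compute in a quotient of $\Gamma$. The productions~(U) use
only symbols that also occur in inner productions. A finite typing must
therefore evaluate their padded yields in the same way, and this spreads
$L_U$ over many types.

\subsection{Main theorem}

\begin{theorem}[data under the best finite typing]\label{thm:main}
Let $G$ and $L$ be constructed from $\Gamma$ and $w$ as above, and let $q$
be the depth of $w$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $G$ is congruential, and $L$ lies in one syntactic class. Deleting
$Z\to\sy r(Y)$ leaves a Clark--Eyraud substitutable language with a
characteristic sample of encoded size $O(n)$ for $\Rec_{s_0}$. If the
syntactic morphism of $L$ is allowed as the typing $s$, then $L$ has a
characteristic sample of encoded size $O(n)$ for $\Rec_s$.
\item $L$ has an adequate typing into a finite semigroup $\sS$ if and only
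if some finite quotient of $\Gamma$ that detects $w$ divides $\sS$. In
particular, $L\in\RS$ if and only if $q<\infty$.
\item For every adequate finite typing $s$, every $s$-tell-tale of $L$ has
at least $q$ words.
\item If $q<\infty$, there is an adequate typing $s$ into a group of order
$q$ such that $L$ has a characteristic sample $\F$ for $\Rec_s$ with
$|\F|=O(nq)$ and $\|\F\|=O(nq^2)$.
\end{enumerate}
All implied constants are absolute.
\end{theorem}

For example, the relations $g_{i+1}=g_i^2$ for $i<k$, together with
$g_k^2=1$, define a cyclic group of order $2^k$. The word $w=g_k$ lies in
every nontrivial subgroup, so $q=2^k$ while $n=O(k)$.

\section{Adequate Typings and Finite Witnesses}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Lemma~\ref{lem:inv}, $G$ is congruential, so $L=L_Z$ lies in one class.
After the deletion the grammar is invertible and top-down deterministic, so
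$s_0$ is adequate for its language. The syntactic morphism of $L$ is
adequate for $L$ by definition. In both cases each nonterminal has a single
type. Lemma~\ref{lem:wit} then gives $O(n)$ witnesses of bounded length.
\end{proof}

\begin{lemma}[the conflicts of $L$]\label{lem:conflict}
Every word of $L_I$ conflicts with every word of $L_Y$. Conversely, if
$x,y$ conflict and $uxv,uyv\in L$, then one of these two words lies in
$\sy r(L_I)$ and the other in $\sy r(L_Y)$.
\end{lemma}
\begin{proof}
Words $x\in L_I$ and $y\in L_Y$ share the context $(\sy r_0,\sy r_1)$. We
have $\sy c^O(\sy c^O(x))\in L$. On the other hand
$\sy c^O(\sy c^O(y))\notin L$, because $Y$ is the only nonterminal deriving
$y$ and $\sy c^O(Y)$ is not a right-hand side.

If $uxv,uyv\in L$ are not placed as stated, both are generated after
deleting a suitable $\sy r$-production. By Lemma~\ref{lem:overlay}, $x$ and
$y$ then differ only in subterms derived from common nonterminals. Since
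$G$ is congruential, $x\equiv_Ly$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $Q$ be a finite quotient of $\Gamma$ that detects $w$. There is an
adequate typing $s_Q:\Sigma^+\to Q$ such that $L$ has a characteristic
sample for $\Rec_{s_Q}$ with $O(n|Q|)$ words, each of length $O(|Q|)$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:tri} gives a solution $\phi$ in $Q$ with
$\phi(I)=1\ne\phi(Y)$. Put $\phi(O):=1$. Let $s_Q$ send $\sy a^A$ to
$\phi(A)$, the opening letter $\sy c^A_0$ to $\phi(A)^{-1}$, and every other
letter to $1$. Induction over the inner productions gives
$s_Q(L_A)=\{\phi(A)\}$ for every inner $A$. Thus $\sy r(L_I)$ and
$\sy r(L_Y)$ have the different types $1$ and $\phi(Y)$. By
Lemma~\ref{lem:conflict}, conflicting words have different types.

We now apply Lemma~\ref{lem:wit}. Each right-hand side contains at most one
nonterminal that is not inner, so each production contributes at most $|Q|$
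witnesses. This gives $O(n|Q|)$ words in all.

It remains to bound their lengths. Take a shortest word of a given type in
$L_U$. Its derivation rewrites inner nonterminals to single letters. It
does not use (P), since padding preserves types. Its outer nonterminals
form one path, on which at least every second node is labelled $U$. These
$U$-nodes have yields of distinct types, since otherwise a lower one could
replace a higher one. The word therefore has length $O(|Q|)$. Each type of
$L_{U_i}$ or $L_Z$ is attained by applying one further production to such
words and to single letters. As reaching contexts have bounded length, all
witnesses have length $O(|Q|)$.
\end{proof}

This proves Theorem~\ref{thm:main}(iv). It also proves the sufficiency
in~(ii). Suppose that $\psi$ maps a subsemigroup of $\sS$ onto $Q$, and
choose $s(a)\in\psi^{-1}(s_Q(a))$ for each letter $a$. Then
$\psi\circ s=s_Q$, so $s$ is adequate.

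\section{The Lower Bound for Arbitrary Finite Typings}\label{sec:lower}

Fix any finite typing $s:\Sigma^+\to\sS$. We first move the computation
into a subgroup of $\sS$. We then recover a quotient of $\Gamma$ from the
inner nonterminals, and finally count the types of $L_U$.

\subsection{Passing to a subgroup}

\begin{lemma}\label{lem:subgroup}
There are a subgroup $H$ of $\sS$ and nonempty sets $P_A\subseteq H$, for
$A\ne Z$, with the following properties. Each symbol $\sy f\ne\sy r$ of
arity $j\ge1$ has an operation
\[
\sy f[h_1,\dots,h_j]=\gamma_0h_1\gamma_1\cdots h_j\gamma_j
\]
on $H$, with constants $\gamma_i\in H$ depending only on $\sy f$, and
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $\sy f[P_{B_1},\dots,P_{B_j}]\subseteq P_A$ for each production
$A\to\sy f(B_1,\dots,B_j)$ with $A\ne Z$ and $j\ge1$;
\item if $P_A$ meets $P_B$, then $s(L_A)$ meets $s(L_B)$;
\item $|s(L)|\ge|P_U|$.
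\end{enumerate}
\end{lemma}
\begin{proof}
Call the yields of inner nonterminals \emph{inner words}. Choose one inner
word of each type that inner words attain. Using $O\to\sy c^A(A)$ and
$O\to\sy g(O,O)$, build $\theta\in L_O$ containing all the chosen words as
factors. Let $J$ be the $\mathcal J$-class of $s(\theta)$. The type of
every inner word is a factor of $s(\theta)$. Hence
\begin{equation}\label{eq:J}
s(z)\in J\quad\text{whenever $z$ contains $\theta$ and is a factor of an inner word.}
\end{equation}

Choose $m\ge1$ such that $\ell:=(\sy p_0\theta\sy p_1)^m$ and
$\ell':=(\sy p_2\theta\sy p_3)^m$ have idempotent types $e$ and $e'$.
By~(P), $\ell L_A\ell'\subseteq L_A$ for every $A\ne Z$. Taking $A=O$
in this inclusion, \eqref{eq:J} gives $e,e'\in J$. Take $b,b'$ as in~(S1).
Let $H:=e\sS e\cap J$, which is a group by~(S2), and put
\[
P_A:=\{h\in H:hb\in s(L_A)\}.
\]
For a nonempty word $z$, write $\langle z\rangle:=e\,s(z)\,b'\in e\sS e$.
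Since $\langle z\rangle b=s(\ell z\ell')$, we have, for $A\ne Z$,
\begin{equation}\label{eq:member}
z\in L_A\ \text{ and }\ \langle z\rangle\in H
\quad\Longrightarrow\quad\langle z\rangle\in P_A .
\end{equation}
If $z$ is an inner word, then $\langle z\rangle b\in J$ by~\eqref{eq:J}.
So $\langle z\rangle$ is a factor of an element of $J$, and it has $e\in J$
as a factor. Thus $\langle z\rangle\in H$. In particular, $P_A\ne\emptyset$
for inner $A$.

For a symbol $\sy f\ne\sy r$ of arity $j\ge1$, define elements of $e\sS e$
by
\[
\gamma_0:=e\,s(\sy f_0)\,e,\qquad
\gamma_i:=b\,s(\sy f_i)\,e\quad(0<i<j),\qquad
\gamma_j:=b\,s(\sy f_j)\,b'.
\]
If $h_i\in H$ and $s(z_i)=h_ib$ for all $i$, then $eh_i=h_i$ gives
\begin{equation}\label{eq:op}
\langle\sy f(z_1,\dots,z_j)\rangle=\gamma_0h_1\gamma_1\cdots h_j\gamma_j .
\end{equation}
The symbol $\sy f$ occurs in some production
$A\to\sy f(B_1,\dots,B_j)$ with $A$ inner. Apply~\eqref{eq:op} to it, with
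$h_i\in P_{B_i}$ and $z_i\in L_{B_i}$. The left side lies in $H$, so every
$\gamma_i$ lies in $H$ by~(S3).

It follows that the right side of~\eqref{eq:op} lies in $H$ for \emph{all}
arguments in $H$. Hence~\eqref{eq:member} proves~(i) for outer productions
as well as inner ones. The productions $U\to\sy c^O(I)$ and
$U_i\to\sy g(X_i,U)$ now show that the remaining sets $P_A$ are nonempty.
Item~(ii) holds by the definition of $P_A$. Finally, $Z\to\sy c^O(U)$
and~\eqref{eq:op} give $\sy c^O[P_U]\subseteq e\,s(L)\,b'$. The left side
has $|P_U|$ elements, which proves~(iii).
\end{proof}

Fixing all arguments of $\sy f[\,\cdot\,]$ but one gives a bijection of
$H$. So item~(i) yields a counting principle.
\begin{itemize}[leftmargin=2.2em]
\item[$(\ast)$] For a production $A\to\sy f(B_1,\dots,B_j)$ with $A\ne Z$,
we have $|P_A|\ge|P_{B_i}|$. If equality holds, then
$P_A=\sy f[h_1,\dots,h_{i-1},P_{B_i},h_{i+1},\dots,h_j]$ for every choice of
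the other arguments $h_l\in P_{B_l}$.
\end{itemize}

\subsection{Recovering a finite quotient}

Choose $h_A\in P_A$ for each inner $A$.

\begin{lemma}[cosets]\label{lem:coset}
There is a subgroup $N$ of $H$ such that, for every inner $A$, we have
$P_A=Nh_A$ and $h_Ah_O^{-1}$ normalizes $N$.
\end{lemma}
\begin{proof}
By $(\ast)$, the productions $A\to\sy p(O,A,O)$ and $O\to\sy c^A(A)$ give
$|P_A|=|P_O|$. Let $\gamma_0,\dots,\gamma_3$ be the constants of $\sy p$.
Again by $(\ast)$,
\[
P_A=\sy p[P_O,h_A,h_O]=\sy p[h_O,h_A,P_O].
\]
Thus each $P_A$ with $A$ inner, including $P_O$, is a right translate of
$\gamma_0P_O$ and a left translate of $P_O\gamma_3$. These sets are
therefore right translates of one another, and also left translates of one
another. As right translates they have the same left stabilizer
$N:=\{h\in H:hP_O=P_O\}$.

For $h\in P_O$, $(\ast)$ gives
$\sy p[h,P_O,h_O]=P_O=\sy p[h_O,P_O,h_O]$. Hence
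$\gamma_0hh_O^{-1}\gamma_0^{-1}\in N$, and so $|N|\ge|P_O|=|P_A|$. Since
$Nh_A\subseteq P_A$, we obtain $P_A=Nh_A$.

Finally, write $P_A=hP_O$ with $h\in H$. Comparing left stabilizers gives
$N=hNh^{-1}$. As $h_Ah_O^{-1}\in hN$, this element normalizes $N$.
\end{proof}

Let $M$ be the normalizer of $N$ in $H$. For inner $A$, put
\[
\phi(A):=h_Ah_O^{-1}N\in M/N .
\]
This value does not depend on the chosen representatives. Moreover,
$\phi(A)=\phi(B)$ if and only if $P_A=P_B$.

\begin{lemma}\label{lem:solution}
The map $\phi$ solves the system of Lemma~\ref{lem:tri}.
\end{lemma}
\begin{proof}
For an equation $\rho:A=BC$, the four productions~(E) supply the
representatives
\[
\begin{aligned}
h'_A&:=\sy m^\rho[h_B,h_C]\in P_A,&\qquad h'_B&:=\sy m^\rho[h_B,h_O]\in P_B,\\
h'_C&:=\sy m^\rho[h_O,h_C]\in P_C,&h'_O&:=\sy m^\rho[h_O,h_O]\in P_O.
\end{aligned}
\]
With $\gamma_0,\gamma_1,\gamma_2$ the constants of $\sy m^\rho$,
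cancellation gives the classical quadrangle identity
\[
h'_B(h'_O)^{-1}h'_C
=\gamma_0h_Bh_O^{-1}\gamma_0^{-1}\cdot\gamma_0h_O\gamma_1h_C\gamma_2=h'_A .
\]
Multiply on the right by $(h'_O)^{-1}$ and pass to $M/N$. This gives
$\phi(B)\phi(C)=\phi(A)$.
\end{proof}

Let $H_0\le M$ be generated by the elements $h_{X_i}h_O^{-1}$, and let $Q$
be its image in $M/N$. Then $Q$ divides $\sS$. By Lemma~\ref{lem:tri},
$g_i\mapsto\phi(X_i)$ defines a surjection $\Gamma\to Q$ that sends $w$ to
$\phi(Y)$. The same lemma gives $\phi(I)=\phi(I_i)=1$, that is,
\begin{equation}\label{eq:neutral}
P_I=P_{I_1}=\dots=P_{I_k}=P_O .
\end{equation}

\subsection{Splitting one syntactic class}

\begin{lemma}\label{lem:split}
$|P_U|\ge|Q|$.
\end{lemma}
\begin{proof}
By $(\ast)$, the production $U\to\sy n(O,U)$ gives $P_U=\sy n[h_O,P_U]$.
By~\eqref{eq:neutral} we have $h_O\in P_{I_i}$, so $U_i\to\sy n(I_i,U)$
gives $P_U\subseteq P_{U_i}$. The production $U\to\sy c^{X_i}(U_i)$ gives
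$|P_U|\ge|P_{U_i}|$. Therefore $P_{U_i}=P_U$ for every $i$.

Now apply $(\ast)$ to $U_i\to\sy g(X_i,U)$ and to $U\to\sy g(O,U)$:
\[
\sy g[h_{X_i},P_U]=P_U=\sy g[h_O,P_U].
\]
If $\gamma$ is the first constant of $\sy g$, it follows that left
multiplication by $\gamma h_{X_i}h_O^{-1}\gamma^{-1}$ preserves $P_U$. Thus
$P_U$ is a nonempty union of right cosets of $\gamma H_0\gamma^{-1}$, and
$|P_U|\ge|H_0|\ge|Q|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
Sufficiency in~(ii) was shown in Section~\ref{sec:upper}. Let $s$ be an
adequate finite typing. By Lemma~\ref{lem:conflict}, $s(L_I)$ and $s(L_Y)$
are disjoint. Lemma~\ref{lem:subgroup}(ii) then gives $P_I\ne P_Y$, so
$\phi(Y)\ne1$. Hence $Q$ is a finite quotient of $\Gamma$ that detects $w$
and divides $\sS$. This proves~(ii). By Lemmas~\ref{lem:subgroup}(iii)
and~\ref{lem:split},
\begin{equation}\label{eq:types}
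|s(L)|\ge|P_U|\ge|Q|\ge q .
\end{equation}
Lemma~\ref{lem:tell}(ii) now gives~(iii).
\end{proof}

\begin{remark}[typing size and sample size]\label{rem:outer}
For inner $A$, the language $L_A$ has a single $s_Q$-type, however large
$Q$ is. So the grammar obtained by removing the outer nonterminals has only
$O(n)$ witnesses under $s_Q$. The sample bound comes from the
productions~(U). The productions~(O) matter as well. Without them a typing
could send every word containing a letter of $\sy g$ or $\sy n$ to a zero,
and the constants of these symbols would not lie in $H$.
\end{remark}

\section{Noncomputable Data over Two Letters}

The alphabet of $G$ grows with $n$. The following lemma, proved in
Appendix~\ref{app:code}, removes this dependence. For a morphism $\kappa$,
let $\kappa(G)$ be the grammar obtained by applying $\kappa$ to the
terminals of $G$.

\begin{lemma}[binary coding]\label{lem:code}
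From $\Sigma$ one can compute an injective morphism
$\kappa:\Sigma^*\to\{0,1\}^*$ such that, for every set $L'$ of terms:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item if nonempty $x,y$ satisfy $x\equiv_{L'}y$, then
$\kappa(x)\equiv_{\kappa(L')}\kappa(y)$;
\item if $L'$ is Clark--Eyraud substitutable, so is $\kappa(L')$;
\item if $L'$ has an adequate typing into a finite group, then
$\kappa(L')\in\RS$;
\item if $s$ is adequate for $\kappa(L')$, then $s\circ\kappa$ is adequate
for $L'$.
\end{enumerate}
\end{lemma}

\begin{corollary}[no computable bound]\label{cor:noncomputable}
For every computable $f:\mathbb N\to\mathbb N$ there is a reduced
congruential grammar $G'$ over $\{0,1\}$ such that:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $L(G')\in\RS$, and deleting one production of $G'$ leaves a
Clark--Eyraud substitutable language;
\item for every adequate finite typing $s$, every $s$-tell-tale of $L(G')$
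has more than $f(|G'|+\tau_{G'})$ words.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\Gamma$ from Theorem~\ref{thm:slob}. For a word $w$, let $G_w$ be the
grammar of Theorem~\ref{thm:main} and put $G'_w:=\kappa(G_w)$. The number
$B(w):=f(|G'_w|+\tau_{G'_w})$ is computable from $w$. Suppose that every
word $w$ of finite depth had depth at most $B(w)$. Then we could decide
finiteness of the depth by trying all homomorphisms from $\Gamma$ into
groups of order at most $B(w)$. So some $w$ has depth $q$ with
$B(w)<q<\infty$. Put $G':=G'_w$.

By Theorem~\ref{thm:main}(i),(iv) and Lemma~\ref{lem:code}(i)--(iii), $G'$
is congruential and satisfies~(i). If a finite $s$ is adequate for $L(G')$,
then $s\circ\kappa$ is adequate for $L(G_w)$. By~\eqref{eq:types},
$|s(L(G'))|=|(s\circ\kappa)(L(G_w))|\ge q$. Apply
Lemma~\ref{lem:tell}(ii).
\end{proof}

\begin{remark}[why congruential grammars]\label{rem:mf}
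For arbitrary grammars such a bound is easy. In $\Sigma^+\setminus\{z\}$
the nonempty proper prefixes of $z$ conflict pairwise, so under a finite
adequate typing every tell-tale has at least $|z|-1$ words. If $z$ encodes
the halting computation of a Turing machine, this language has a grammar
computable from the machine (cf.~\cite{mf}). In that example a small
grammar conceals many syntactic classes. In
Corollary~\ref{cor:noncomputable}, all words of the target are congruent
and each nonterminal lies in one class. The cost is due only to the
finiteness of the typing.
\end{remark}

\section{Exponential Data with Two Types}

Suppose now that a fixed finite typing is adequate. Shortest yields in a
binarized and typed grammar have length $2^{O(|G|)}$, so characteristic
data of size $2^{O(|G|)}$ always suffice~\cite[Corollary~6.3]{kuriyama}. We
modify the doubling family of~\cite[Proposition~6.4]{kuriyama} so that no
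other typing does better.

For $n\ge1$, consider the bracket grammar with start symbol $E_n$ and
productions
\[
E_0\to\sy a,\qquad
E_i\to\sy b(E_{i-1},E_{i-1})\mid\sy d(E_{i-1})\quad(1\le i\le n),\qquad
E_n\to\sy r(E_n).
\]
It is invertible and top-down deterministic, so its language $M_n^+$ is
Clark--Eyraud substitutable. Let $z_n$ be the only word of $M_n^+$ that
uses neither $\sy d$ nor $\sy r$. It is the complete binary term of height
$n$, and $|z_n|=2^{n+2}-3$. Put
\[
M_n:=\{z_n\}\cup\{z\in M_n^+:z\text{ uses }\sy d\}.
\]

\begin{proposition}\label{prop:exp}
The language $M_n$ has a reduced grammar of size $O(n)$ and thickness
$O(n)$. The two-element typing that records whether a word contains a
letter of $\sy d$ is adequate for $M_n$. For every adequate typing $s$,
finite or infinite, every $s$-tell-tale of $M_n$ contains $z_n$.
\end{proposition}
\begin{proof}
Remove $E_n\to\sy r(E_n)$ from the grammar above. Add
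$E_i'\to\sy d(E_{i-1})$ for $1\le i\le n$, and
$E_i'\to\sy b(E'_{i-1},E_{i-1})\mid\sy b(E_{i-1},E'_{i-1})$ for
$2\le i\le n$. Add $E_n'\to\sy r(E_n')$ and a start symbol that rewrites to
$E_n$ or $E_n'$. This grammar generates $M_n$ and has thickness $2n+1$.

Let distinct $x,y$ share a context in $M_n$. If both contain a letter of
$\sy d$, their distributions in $M_n$ equal those in $M_n^+$, and so
coincide. Suppose that neither does. Lemma~\ref{lem:overlay} gives factors
$t_1$ of $x$ and $t_1'$ of $y$ that are derived from one nonterminal and
have different roots. Neither root is $\sy d$, so one is $\sy r$. A word of
$M_n^+$ with a $\sy d$-free subterm of root $\sy r$ consists of $z_n$ under
one or more applications of $\sy r$. Such a word is not in $M_n$, so this
case cannot occur. This proves adequacy.

Any other $z\in M_n$ shares the empty context with $z_n$, and
$\sy r(z)\in M_n$ while $\sy r(z_n)\notin M_n$. Thus, under any adequate
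typing, $z_n$ is the only word of its type in $M_n$. Since
$M_n\setminus\{z_n\}$ is context-free, Lemma~\ref{lem:tell}(ii) applies.
\end{proof}

\section{Expressiveness and Boundaries}

Kuriyama shows that an infinite set of pairwise conflicting words excludes
a language from $\RS$~\cite[Lemma~9.3]{kuriyama}, and leaves open a
characterization of the context-free members of $\RS$. The languages of
Theorem~\ref{thm:main} have very few conflicts.

\begin{proposition}\label{prop:matching}
Let $L$ be as in Theorem~\ref{thm:main}. If $x$ conflicts with both $y$ and
$y'$, then $y\equiv_Ly'$.
\end{proposition}
The proof is in Appendix~\ref{app:matching}.

\begin{corollary}\label{cor:boundaries}
Among languages with congruential grammars there are:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item a language outside $\RS$ in which no three words conflict pairwise,
so that each context admits nonempty words from at most two syntactic
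classes;
\item a language with an adequate typing into $\mathbb Z/2\mathbb Z$, but
with no adequate finite typing that is constant on syntactic classes.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take $\Gamma$ trivial and apply Theorem~\ref{thm:main}(ii) and
Proposition~\ref{prop:matching}. For (ii), take
$\Gamma=\mathbb Z/2\mathbb Z$ and let $w$ be its generator.
Theorem~\ref{thm:main}(iv) gives the typing. The language $L$ lies in one
syntactic class, whereas $|s(L)|\ge2$ for every adequate finite $s$
by~\eqref{eq:types}.
\end{proof}

\section{Conclusion}

The dependence on the typing in the data bounds of~\cite{kuriyama} cannot
be removed by choosing the typing well. When a fixed finite typing is
adequate, the best typing may still need exponential data. When only some
finite typing is known to be adequate, there is no computable bound, even
for congruential grammars. For the family of Theorem~\ref{thm:main}, the
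optimal number of examples equals the depth of a group element up to a
factor $O(n)$.

We have not characterized the context-free members of $\RS$.
Theorem~\ref{thm:main}(ii) shows that any characterization must account for
the finite quotients of finitely presented groups. Our coset argument needs
branching recursion, and we do not know the cost of the best finite typing
for linear congruential grammars.

\appendix
\section{Triangular form of a presentation}\label{app:tri}

\begin{proof}[Proof of Lemma~\ref{lem:tri}]
First allow repeated variables. The equations $I=I\cdot I$ and
$I_i=I\cdot I$ force the value $1$ on $I$ and $I_i$. The equation
$I=X_i\bar X_i$ makes a new variable $\bar X_i$ the inverse of $X_i$. Read
$w$ and the relators as words in the $X_i$ and $\bar X_i$. Put
$T_\lambda:=I$. For each nonempty prefix $zX$ of one of these words, with
last letter $X$, add a variable $T_{zX}$ and the equation $T_{zX}=T_zX$.
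Add $I=T_zI$ for each relator $z$, and add $Y=T_wI$. This system has $O(n)$
equations and satisfies~(ii).

Now replace each occurrence of a variable $A$ by its own new variable
$A^*$. For each such occurrence add $C=BA$ and $C=BA^*$, with new variables
$B,C$. These two equations force $A^*=A$, and are then satisfied by $B=1$
and $C=A$. Every equation now has three distinct variables, at most one of
which belongs to the first system. This gives~(i) and preserves~(ii).
\end{proof}

\section{Proof of the binary coding lemma}\label{app:code}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Let $\Sigma=\{a_1,\dots,a_m\}$. Put $d_i:=0^i10^{m+1-i}$ and
$\kappa(a_i):=d_i\,d_i\,11\,d_i$. In a coded word, the factor $11$ occurs
only at the displayed position of a codeword. Hence an occurrence of the
\emph{core} $d_i11$ determines both the letter $a_i$ and the position of
its codeword. In particular, the code of a nonempty word occurs only at
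codeword boundaries, which proves~(i). For~(iv), a conflict of $x,y$ in
$L'$ gives a conflict of $\kappa(x),\kappa(y)$ in $\kappa(L')$, by
injectivity.

For (ii) and (iii), let $uxv=\kappa(t)$ and $uyv=\kappa(t')$ with distinct
$t,t'\in L'$. By Lemma~\ref{lem:overlay}, we can write $t=u_0x_0v_0$ and
$t'=u_0y_0v_0$, where $x_0,y_0$ are nonempty and differ in their first
letters and in their last letters. We claim that
\begin{equation}\label{eq:code}
x_0\equiv_{L'}y_0\quad\Longrightarrow\quad x\equiv_{\kappa(L')}y .
\end{equation}
Let $\alpha$ and $\beta$ be the longest common prefix and suffix of
$\kappa(x_0)$ and $\kappa(y_0)$. Both are shorter than a block $d_i$. Write
$\kappa(x_0)=\alpha x_1\beta$ and $\kappa(y_0)=\alpha y_1\beta$. Then $x_1$
contains the cores of all letters of $x_0$. So each occurrence of $x_1$ in
a coded word extends to an occurrence of $\kappa(x_0)$ at codeword
boundaries. Replacing $x_1$ by $y_1$ there replaces $x_0$ by $y_0$ in the
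decoded word. The same holds with the roles exchanged. Thus
$x_0\equiv_{L'}y_0$ implies $x_1\equiv_{\kappa(L')}y_1$. Now $u$ is a prefix
of $\kappa(u_0)\alpha$, and $v$ is a suffix of $\beta\kappa(v_0)$. Hence
$x=\alpha'x_1\beta'$ and $y=\alpha'y_1\beta'$ for some $\alpha',\beta'$,
and~\eqref{eq:code} follows.

Since $x_0,y_0$ share a context in $L'$, this proves~(ii). For~(iii), let
$s_Q$ be an adequate typing of $L'$ into a finite group $Q$. Choose a
finite typing $s$ of $\{0,1\}^+$ that recognizes all the regular languages
$\kappa(s_Q^{-1}(g))$ with $g\in Q$. If $s(x)=s(y)$, then $\kappa(t)$ and
$\kappa(t')$ have the same $s$-type, so $s_Q(t)=s_Q(t')$. Cancellation in
$Q$ gives $s_Q(x_0)=s_Q(y_0)$. Therefore $x_0\equiv_{L'}y_0$,
and~\eqref{eq:code} shows that $s$ is adequate.
\end{proof}

\section{Uniqueness of the conflicting class}\label{app:matching}

\begin{proof}[Proof of Proposition~\ref{prop:matching}]
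Call a factorization $x=\alpha t\beta$ \emph{central} if
\begin{itemize}[nosep]
\item $t\in L_I\cup L_Y$ has a root other than $\sy p$;
\item $\alpha$ is a suffix of a word of $\sy r_0(\sy p_0\Term\sy p_1)^*$;
\item $\beta$ is a prefix of a word of $(\sy p_2\Term\sy p_3)^*\sy r_1$.
\end{itemize}

\emph{Uniqueness.}
Let $\delta(z)$ be the number of letters $\sy p_0$ in $z$ minus the number
of letters $\sy p_1$. It vanishes on terms, is nonnegative on their
prefixes, and is nonpositive on their suffixes. Suppose that
$\alpha t\beta=\alpha't'\beta'$ are central and that $\alpha'=\alpha z$
with $z\ne\lambda$. As a prefix of $t\beta$, the word $z$ has
$\delta(z)\ge0$. Its first letter is that of $t$, and so is none of
$\sy r_0,\sy p_0,\sy p_1$. As a suffix of $\alpha'$, it therefore consists
of a suffix of a term, then $\sy p_1$, then a word of
$(\sy p_0\Term\sy p_1)^*$. This gives $\delta(z)\le-1$, a contradiction.
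Hence $\alpha=\alpha'$, and $t=t'$ because no term is a proper prefix of
another.

\emph{Existence.}
Let $x$ conflict with $y$, with shared context $(u,v)$. By
Lemma~\ref{lem:conflict} we may assume $uxv\in\sy r(L_I)$ and
$uyv\in\sy r(L_Y)$. In the other case, exchange $I$ and $Y$ below. Starting
under $\sy r$, descend through middle arguments as long as both terms have
root $\sy p$. The descent ends at terms $t_*\in L_I$ and $t_*'\in L_Y$.
Their roots differ, since by Lemma~\ref{lem:tri}(i) only $\sy p$ occurs in
productions of both $I$ and $Y$.

Thus $(t_*,t_*')$ is one of the pairs recorded in the proof of
Lemma~\ref{lem:overlay}. Every other pair lies in corresponding side
arguments of $\sy p$. These belong to $L_O$, so that pair consists of
congruent terms. Hence $x$ contains this occurrence of $t_*$, and $y$ is
congruent to the result of replacing it by $t_*'$.

Continue the descent in $t_*$ alone, to the first subterm $t\in L_I$ whose
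root is not $\sy p$. This gives a central factorization $x=\alpha t\beta$.
Replacing $t$ by $\sy a^Y$ turns $t_*$ into a word of $L_Y$, which is
congruent to $t_*'$. Therefore $y\equiv_L\alpha\,\sy a^Y\beta$. The central
factorization is unique and $L_I\cap L_Y=\emptyset$, so the class of $y$ is
determined by $x$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{angluin}
D.~Angluin.
Inductive inference of formal languages from positive data.
\emph{Information and Control} 45 (1980), 117--135.

\bibitem{blum}
L.~Blum and M.~Blum.
Toward a mathematical theory of inductive inference.
\emph{Information and Control} 28 (1975), 125--155.

\bibitem{bourabee}
K.~Bou-Rabee.
Quantifying residual finiteness.
\emph{Journal of Algebra} 323 (2010), 729--737.

\bibitem{bw}
M.~R. Bridson and H.~Wilton.
The triviality problem for profinite completions.
\emph{Inventiones Mathematicae} 202 (2015), 839--874. arXiv:1401.2273.

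\bibitem{clark}
A.~Clark.
Distributional learning of some context-free languages with a minimally
adequate teacher.
In \emph{Proc.\ ICGI 2010}, 24--37.

\bibitem{ce}
A.~Clark and R.~Eyraud.
Polynomial identification in the limit of substitutable context-free
languages.
\emph{Journal of Machine Learning Research} 8 (2007), 1725--1745.

\bibitem{gold}
E.~M. Gold.
Language identification in the limit.
\emph{Information and Control} 10 (1967), 447--474.

\bibitem{kop}
E.~Kopczy\'nski.
Invisible pushdown languages.
In \emph{Proc.\ LICS 2016}. arXiv:1511.00289.

\bibitem{kuriyama}
T.~Kuriyama.
Distributional learning of context-free languages under fixed
finite-semigroup typing.
arXiv:1409.6247, revised version.

\bibitem{kuriyama2}
T.~Kuriyama.
The value of finite observation in positive-data learning of multiple
context-free languages.
arXiv:2605.11644, 2026.

\bibitem{mcn}
R.~McNaughton.
Parenthesis grammars.
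\emph{Journal of the ACM} 14 (1967), 490--500.

\bibitem{mf}
A.~R. Meyer and M.~J. Fischer.
Economy of description by automata, grammars, and formal systems.
In \emph{Proc.\ 12th Symposium on Switching and Automata Theory}, 1971,
188--191.

\bibitem{pin}
J.-\'E. Pin.
\emph{Varieties of Formal Languages}.
Plenum, 1986.

\bibitem{ss}
L.~Segoufin and C.~Sirangelo.
Constant-memory validation of streaming XML documents against DTDs.
In \emph{Proc.\ ICDT 2007}.

\bibitem{slob}
A.~M. Slobodskoi.
Undecidability of the universal theory of finite groups.
\emph{Algebra i Logika} 20 (1981), 207--230.

\bibitem{xml}
\emph{XML-streamability is undecidable}.
Preprint, arXiv:2612.19827, 2026.

\bibitem{yoshinaka}
R.~Yoshinaka.
Identification in the limit of $k,l$-substitutable context-free languages.
In \emph{Proc.\ ICGI 2008}, 266--279.

\end{thebibliography}

\end{document}
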